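# Relaxing optimal control problems governed by vector variational inequalities in the energy norm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the control of the vector Laplacian under a pointwise constraint $y(x)\in C$, where $C$ is a compact convex set with $0$ in its interior and the cost of the load is its squared $H^{-1}$ norm. Optimal controls need not exist. For planar domains we compute the relaxed problem for every such $C$. Its new term is the cost of a branched transport of the contact force from $y(x)$ to the boundary of $C$.

In every dimension $d\ge2$ we determine when penalization by the Fenchel gap gives the exact optimal value for all data. This happens if and only if $C$ is a polytope and the penalty parameter does not exceed an explicit threshold. For non-obtuse polytopes and convex differentiable state costs, the optimal value is that of a convex problem and every local solution is global.

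**KEY WORDS**

Optimal control, variational inequalities, relaxation, Fenchel gap, branched transport.

## 1. Introduction

This paper concerns the problem

$$\inf_{u\in V'}\Big\{g(y)+\frac\alpha2\|u\|_*^2\ ;\ Ay+\partial I_K(y)\ni u+f\Big\}\tag{1.1}$$

under the following hypotheses.

(i) $\Omega\subset\mathbf R^d$, $d\ge2$, is a bounded Lipschitz domain, $V=H_0^1(\Omega;\mathbf R^m)$ and $A=-\Delta:V\to V'$.

(ii) $C\subset\mathbf R^m$ is compact and convex, $0\in\operatorname{int}C$, and $I_K$ is the indicator function of $K=\{y\in V\,;\ y(x)\in C\text{ a.e.}\}$.

(iii) $g:L^2(\Omega;\mathbf R^m)\to\mathbf R$ is continuous and bounded below, $f\in V'$ and $\alpha>0$.

We write $\|y\|^2=\int|\nabla y|^2$. The dual norm is $\|\cdot\|_*$ and the duality pairing is $(\cdot,\cdot)$. Each control $u$ determines a state $y$ and a *reaction* $v=u+f-Ay\in\partial I_K(y)$. The support functions of $K$ and $C$ are $H_K$ and $H_C$, and $N_C$ is the normal cone of $C$.

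Barbu, Neittaanmäki and Niemistö [5], following Barbu and Tiba [6], treat the reaction as a second control and penalize the Fenchel gap. For (1.1) their problem reads

$$\inf\Big\{g(y)+\frac\alpha2\|u\|_*^2+\frac1\varepsilon\big(H_K(v)-(v,y)\big)\ ;\ Ay=u-v+f,\ y\in K\Big\}.\tag{1.2}$$

They prove convergence as $\varepsilon\to0$ when the controls act compactly. That hypothesis fails in (1.1), and weak limits of states and reactions may have a positive gap. We shall find the exact price of such limits and compare it with the price charged in (1.2).

For $t,F\in\mathbf R^m$ let

$$\ell(t,F)=\tfrac12\big(|t||F|+t\cdot F\big).$$

We define recursively the finite *trees carrying a force $F$ from a point $a\in C$*.

- If $F\in N_C(a)$, the single vertex $a$ is such a tree, of cost zero.
- If $F=F_1+\dots+F_k$ and $\mathcal T_i$ carries $F_i$ from $b_i\in C$, we obtain such a tree by joining $a$ to each $b_i$ by an edge. Its cost is $\sum_i\big(\ell(b_i-a,F_i)+\operatorname{cost}\mathcal T_i\big)$.

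Thus the force is moved and split until every part is normal to $C$. Set

$$\Gamma(a,F)=\inf\{\operatorname{cost}\mathcal T\ ;\ \mathcal T\text{ carries }F\text{ from }a\}.\tag{1.3}$$

Let $\mathcal M$ be the set of elements of $V'$ that are finite vector measures on $\Omega$. Using quasi-continuous representatives, we write $\int\Gamma(y,dv)=\int\Gamma(y,\frac{dv}{d|v|})\,d|v|$. Theorem 1 states that for $d=2$ the relaxation of (1.1) is

$$\min\Big\{g(y)+\frac\alpha2\|u\|_*^2+2\alpha\int_\Omega\Gamma(y,dv)\ ;\ Ay=u-v+f,\ y\in K,\ v\in\mathcal M\Big\}.\tag{1.4}$$

For $d\ge3$ we prove only that this functional bounds the relaxation from above. That is enough to obtain, for all $d\ge2$, the sharp exactness threshold for (1.2) (Theorem 2). It also gives optimality conditions for (1.1), which are necessary and sufficient when $C$ is a non-obtuse polytope and $g$ is convex and differentiable (Theorem 3). Earlier work is discussed in Remark 2.

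## 2. Existence and convergence for the relaxed problem

**Theorem 1.** *Assume* (i)–(iii).

(a) *Let $d=2$. If controls $u_n$, with their states and reactions, satisfy $(y_n,v_n,u_n)\rightharpoonup(y,v,u)$ in $V\times V'\times V'$, then $y\in K$, $v\in\mathcal M$ and*

$$\liminf_{n\to\infty}\|u_n-u\|_*^2\ge4\int_\Omega\Gamma(y,dv).\tag{2.1}$$

(b) *Let $d\ge2$. Every triple $(y,v,u)$ admissible in* (1.4) *is the weak limit of such a sequence with*

$$\limsup_{n\to\infty}\|u_n-u\|_*^2\le4\int_\Omega\Gamma(y,dv).\tag{2.2}$$

(c) *For $d=2$, problem* (1.4) *has a solution and* $\min(1.4)=\inf(1.1)$. *Its solutions are exactly the weak limits of minimizing sequences of* (1.1).

We begin with some preliminaries. By its definition, $\Gamma$ has the properties

$$\begin{gathered}\Gamma(a,\cdot)\text{ is sublinear},\qquad\Gamma(a,F)\le\ell(b-a,F)+\Gamma(b,F),\\ \Gamma(a,F)=0\ \text{ if }F\in N_C(a).\end{gathered}\tag{2.3}$$

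Induction on trees shows that it is the largest function with these properties. The pointwise gap $\gamma(a,F)=H_C(F)-a\cdot F$ also has them. Using a single edge for the upper bound, we get

$$0\le\gamma(a,F)\le\Gamma(a,F)\le|F|\operatorname{diam}C.\tag{2.4}$$

The function $\Psi(a,F)=2\Gamma(a,F)+a\cdot F$ is sublinear in $F$, and (2.3) gives

$$|\Psi(a,F)-\Psi(b,F)|\le|a-b||F|.\tag{2.5}$$

The same estimate holds for $\Gamma$. Both functions are continuous.

We use the following known facts [8], [13]. A measure $v\in\mathcal M$ does not charge sets of zero capacity, and $(v,y)=\int y\cdot dv$ for bounded $y\in V$. Quasi-every point is a Lebesgue point of $y\in V$, and a convergent sequence in $V$ has a subsequence converging quasi-everywhere. Points have zero capacity.

Let $C$ contain the ball of radius $r_*>0$ about $0$. If $H_K(v)<\infty$, testing with smooth functions bounded by $r_*$ gives $v\in\mathcal M$ and $r_*|v|(\Omega)\le H_K(v)$. For $v\in\mathcal M$, the set $K\cap C_c^\infty$ is dense among the $C$-valued functions of $L^1(|v|)$. Hence

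$$H_K(v)-(v,y)=\int\gamma(y,dv)\qquad\forall y\in K,\ v\in\mathcal M.\tag{2.6}$$

Let $G$ be the graph of $\partial I_K$, that is, the set of pairs with $y\in K$ and zero gap. For $(y,v)\in G$ it follows that $dv/d|v|\in N_C(y)$ holds $|v|$-a.e., and that

$$\int\Gamma(y,dv)=0,\qquad r_*|v|(\Omega)\le(v,y),\qquad\|y\|^2+\|v\|_*^2\le\|Ay+v\|_*^2.\tag{2.7}$$

**Lemma 1.** *Each $(y,v)\in K\times\mathcal M$ is the strong limit in $V\times V'$ of pairs $y_k\in K\cap C_c^\infty$, $v_k\in C_c^\infty$ such that $\int|v_k|\le|v|(\Omega)$ and $\limsup\int\Gamma(y_k,v_k)\,dx\le\int\Gamma(y,dv)$.*

**Proof.** Take cutoffs $\chi_k\in C_c^\infty(\Omega;[0,1])$, equal to $1$ on an exhausting sequence of compact sets, with $|\nabla\chi_k|\le c/\operatorname{dist}(\cdot,\partial\Omega)$. By Hardy's inequality they are uniformly bounded multipliers on $V$ and $V'$. They therefore converge strongly to the identity on both spaces.

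Let $y_k$ be a fine mollification of $\chi_ky$. Along a subsequence, $\int\Gamma(y_k,dv)\to\int\Gamma(y,dv)$ by dominated convergence. Let $v_k$ be the mollification of $\chi_kv$ with radius $\delta_k$. Jensen's inequality gives

$$\int\Gamma(y_k,v_k)\,dx\le\int\Gamma(y_k,dv)+\delta_k\operatorname{Lip}(y_k)|v|(\Omega).$$

It remains to choose $\delta_k$ small. ∎

The next lemma is the main step. It extracts trees from an arbitrary pair $(y,v)$, without loss in the leading constant. Let $d=2$. Denote by $y^\rho(x)$ the mean of $y$ on the disc $B(x,\rho)$, and by $v_\rho(x)$ the mean of $v$ on the axis-parallel square of side $\rho$ centred at $x$. Put

$$e_\rho(v)=\frac1{2\pi}\iint\log^+\frac{\rho}{|x-x'|}\,v(x)\cdot v(x')\,dx\,dx',\qquad b_\rho(v)=\iint_{|x-x'|<2\rho}|v(x)||v(x')|\,dx\,dx'.$$

**Lemma 2.** *Let $y\in C_c^\infty(\mathbf R^2;C)$, $v\in C_c^\infty(\mathbf R^2;\mathbf R^m)$ and $\rho>0$. There is a function $W\ge0$, vanishing outside the $3\rho$-neighbourhood of $\operatorname{supp}v$, such that*

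$$\int\Psi(y^\rho,v_\rho)\le\int\Psi(y,v)+\int W|\nabla y|,\tag{2.8}$$

$$\|W\|_{L^1}\le c\rho\|v\|_{L^1},\qquad\|W\|_{L^2}\le|e_\rho(v)|^{1/2}+c\,b_\rho(v)^{1/2},\tag{2.9}$$

*where $c$ is an absolute constant.*

**Proof.** Set $\mu=|v|\,dx$, $r_k=2^{-k}\rho$ and $y_k=y^{r_k}$. For $\tau\in[0,\rho)^2$, let $\mathcal D_k$ be the partition into squares with vertices in $\tau+r_k\mathbf Z^2$. Squares of zero $\mu$-measure are omitted. For $x\in Q\in\mathcal D_k$ put

$$v(Q)=\int_Qv,\qquad\theta_k(x)=\frac{|v(Q)|}{\mu(Q)}\le1,\qquad a_Q=\frac1{\mu(Q)}\int_Qy_k\,d\mu\in C.$$

*Step 1: descent through the scales.* For a child $P\in\mathcal D_{k+1}$ of $Q$, let $a_P'$ be the $\mu$-mean of $y_k$ on $P$. Then

$$|a_Q-a'_P|\le\Big(1-\frac{\mu(P)}{\mu(Q)}\Big)\operatorname{osc}_Qy_k.$$

Sublinearity and (2.5) therefore give

$$\Psi(a_Q,v(Q))\le\sum_P\Psi(a_P,v(P))+\int_Q\theta_{k+1}|y_k-y_{k+1}|\,d\mu+\beta_Q\operatorname{osc}_Qy_k,\tag{2.10}$$

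where $\beta_Q=\big(\mu(Q)^2-\sum_P\mu(P)^2\big)/\mu(Q)$. For $Q\in\mathcal D_0$, with centre $c_Q$, we replace $a_Q$ on the left by $y^\rho(c_Q)$ and increase $\beta_Q$ by $\mu(Q)$. The inequality remains true. By telescoping,

$$\beta_Q\le2\mu(Q),\qquad\sum_{k\ge0}\sum_{Q\in\mathcal D_k}\beta_Q\mu(Q)\le2\sum_{Q\in\mathcal D_0}\mu(Q)^2\le2b_\rho(v).\tag{2.11}$$

We have $\operatorname{osc}_Qy_k\le r_k^{-1}\int_{3Q}|\nabla y|$ and

$$|y_k(x)-y_{k+1}(x)|\le\int\kappa_k(\xi-x)|\nabla y(\xi)|\,d\xi,$$

where

$$\kappa_k(\xi)=\frac{\min(1,|\xi|^2/r_{k+1}^2)-\min(1,|\xi|^2/r_k^2)}{2\pi|\xi|}\ge0.$$

Indeed, the divergence of $\kappa_k(\xi)\xi/|\xi|$ is the difference of the normalized indicators of the two discs. Define

$$w_x=\sum_{k\ge0}\theta_{k+1}(x)\kappa_k(\cdot-x),\qquad W_1=\int w_x\,d\mu(x),\qquad W_2=\sum_{k\ge0}\sum_{Q\in\mathcal D_k}\frac{\beta_Q}{r_k}1_{3Q}.$$

The sums $\sum_{Q\in\mathcal D_k}\Psi(a_Q,v(Q))$ tend to $\int\Psi(y,v)$ as $k\to\infty$. Summing (2.10) over all squares and averaging in $\tau$, we obtain (2.8), where $W$ is the average of $W_1+W_2$. The support property and the $L^1$ bound follow directly from these formulas.

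*Step 2: estimate of $W_2$.* Let $W_3$ be defined as $W_2$ with $1_Q$ in place of $1_{3Q}$. By (2.11),

$$\int W_3^2\le2\sum_k\sum_{Q\in\mathcal D_k}\beta_Q\sum_{j\ge k}\frac{r_j}{r_k}\sum_{P\in\mathcal D_j,\,P\subset Q}\beta_P\le16\,b_\rho(v).$$

For $\phi\ge0$ we have $\int W_2\phi\le9\int W_3M\phi$, where $M$ is the maximal operator over squares. Since $M$ is bounded on $L^2$, it follows that $\|W_2\|_{L^2}\le c\,b_\rho(v)^{1/2}$.

*Step 3: estimate of $W_1$.* The kernel $\kappa_k$ vanishes outside $B(0,r_k)$, and

$$\sum_k\kappa_k(\xi)\le\frac1{2\pi|\xi|},\qquad\int\frac{\kappa_k(\xi)}{2\pi|\xi|}\,d\xi=\frac{\log2}{2\pi}.\tag{2.12}$$

For $x\ne x'$, let $L=L(x,x')$ be the number of $k\ge1$ with $r_k\ge|x-x'|$. Split $w_x=w_x'+w_x''$ into the terms $k<L$ and $k\ge L$, and split $w_{x'}$ in the same way. The function $w_x''$ vanishes outside $B(x,2|x-x'|)$. By scaling,

$$\int w_x''w_{x'}\le\int_{B(x,2|x-x'|)}\frac{d\xi}{4\pi^2|\xi-x||\xi-x'|}=c.$$

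The Cauchy–Schwarz inequality and (2.12) give

$$\int(w_x')^2\le\frac{\log2}{2\pi}\sum_{k=1}^L\theta_k(x)^2.$$

Moreover $w_xw_{x'}=0$ if $|x-x'|\ge2\rho$. Using $2w'_xw'_{x'}\le(w'_x)^2+(w'_{x'})^2$ and symmetry, we find

$$\int W_1^2\le\frac{\log2}{2\pi}\iint\sum_{k\ge1}1_{\{k\le L\}}\theta_k(x)^2\,d\mu(x)\,d\mu(x')+c\,b_\rho(v).\tag{2.13}$$

Let $s_k(x,x')$ be $1$ if $x$ and $x'$ lie in the same square of the $k$-th grid, and $0$ otherwise. Then

$$\iint s_k\,\theta_k(x)^2\,d\mu(x)\,d\mu(x')=\sum_{Q\in\mathcal D_k}|v(Q)|^2=\iint s_k\,v(x)\cdot v(x')\,dx\,dx'.\tag{2.14}$$

For $k\le L$, the proportion of shifts $\tau$ with $s_k=0$ is at most $2|x-x'|/r_k$. For $k\ge L+2$ we always have $s_k=0$. Hence the $\tau$-average of $\sum_{k\ge1}|s_k-1_{\{k\le L\}}|$ is at most $5$, and it vanishes if $|x-x'|\ge2\rho$.

We may therefore replace $1_{\{k\le L\}}$ by $s_k$ in (2.13), apply (2.14), and reverse the replacement. The average error is at most $c\,b_\rho(v)$. Since $L$ is the integer part of $\log_2^+(\rho/|x-x'|)$, the $\tau$-average of $\int W_1^2$ is at most $e_\rho(v)+c\,b_\rho(v)$. This proves (2.9). ∎

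**Proof of Theorem 1(a).** By (2.7) the masses $|v_n|(\Omega)$ are bounded, so $v\in\mathcal M$. Clearly $y\in K$. By Lemma 1 we may replace the sequence by smooth compactly supported pairs, with the same notation, such that $y_n\in K$, the masses are bounded and $\int\Gamma(y_n,v_n)\to0$. All functions are extended by zero.

Put $\tilde y_n=y_n-y$ and $\tilde z_n=A^{-1}(v_n-v)$. Pass to a subsequence along which $\|\tilde y_n+\tilde z_n\|^2$ tends to the left side $\Lambda$ of (2.1), and

$$|v_n|\,dx\rightharpoonup\bar\mu,\qquad(|\nabla\tilde y_n|^2+|\nabla\tilde z_n|^2)\,dx\rightharpoonup\lambda$$

as measures on $\overline\Omega$.

Given $\eta>0$, remove finitely many points from $\Omega$ to obtain an open set $\Omega'$ with $\sum_{x\in\Omega'}\bar\mu(\{x\})^2\le\eta^2$. Let $\chi\in C_c^\infty(\Omega';[0,1])$, and let $S\subset\Omega'$ be a compact neighbourhood of its support. We apply Lemma 2 to $(y_n,\chi v_n)$, and let first $n\to\infty$ and then $\rho\to0$.

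*The left side of* (2.8). Write $\nu=\chi v$. For fixed $\rho$, we have $y_n^\rho\to y^\rho$ and $(\chi v_n)_\rho\to\nu_\rho$ boundedly and almost everywhere. Thus the left side tends to $\int\Psi(y^\rho,\nu_\rho)$.

For $\bar y\in K\cap C_c^\infty$, Reshetnyak's lower semicontinuity theorem [3, Theorem 2.38] applies to the continuous nonnegative sublinear integrand $\Gamma(\bar y(x),\cdot)$. It gives $\liminf_\rho\int\Psi(\bar y,\nu_\rho)\ge\int\Psi(\bar y,d\nu)$. Since $|\nu|$-almost every point is a Lebesgue point of $y$,

$$\limsup_{\rho\to0}\int|y^\rho-\bar y||\nu_\rho|\le\lim_{\rho\to0}\int\sup_{B(x,\rho)}|y^\rho-\bar y|\,d|\nu|(x)=\int|y-\bar y|\,d|\nu|.$$

The last integral can be made arbitrarily small. By (2.5),

$$\liminf_{\rho\to0}\int\Psi(y^\rho,\nu_\rho)\ge2\int\chi\,\Gamma(y,dv)+(\chi v,y).\tag{2.15}$$

*The first term on the right.* Weak convergence and Rellich's theorem give

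$$\int\chi\Psi(y_n,v_n)=(\chi v_n,y_n)+o(1)=(\chi v,y)+\int\chi\,\nabla\tilde z_n:\nabla\tilde y_n+o(1).$$

The upper limit of this expression is at most

$$(\chi v,y)+\frac\Lambda2-\frac12\int\chi\,d\lambda.\tag{2.16}$$

*The last term.* By the choice of $\Omega'$, $\limsup_\rho\limsup_nb_\rho(\chi v_n)\le\eta^2$. Let $\omega_\rho$ be the uniform probability measure on the circle of radius $\rho$. For smooth $w$ supported in $S$ and small $\rho$, Green's formula on discs gives

$$e_\rho(w)=(w-\omega_\rho*w,\,A^{-1}w).$$

We use this formula to define $e_\rho$ for all $w\in V'$ supported in $S$. On such $w$, convolution with $\omega_\rho$ is compact into $V'$, because its Fourier multiplier vanishes at infinity. It also tends strongly to the identity as $\rho\to0$. Consequently

$$e_\rho(\chi v_n)=\|\chi A\tilde z_n\|_*^2+e_\rho(\nu)+o(1),\qquad\lim_{\rho\to0}e_\rho(\nu)=0.$$

From $\chi A\tilde z_n=-\operatorname{div}(\chi\nabla\tilde z_n)+\nabla\tilde z_n\nabla\chi$ we get $\|\chi A\tilde z_n\|_*\le\|\nabla\tilde z_n\|_{L^2(S)}+o(1)$. Hence (2.9) yields

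$$\limsup_{\rho\to0}\limsup_{n\to\infty}\int W|\nabla\tilde y_n|\le\frac12\lambda(S)+c\eta\sup_n\|\tilde y_n\|.\tag{2.17}$$

For every $k>0$,

$$\int W|\nabla y|\le k\|W\|_{L^1}+\|W\|_{L^2}\|(|\nabla y|-k)^+\|_{L^2}.$$

By (2.9) this integral vanishes in the double limit. Thus (2.17) also holds with $\nabla y_n$ in place of $\nabla\tilde y_n$ on the left.

Combining (2.8) and (2.15)–(2.17), we obtain

$$4\int\chi\,\Gamma(y,dv)\le\Lambda+\int_{\Omega'}(1-\chi)\,d\lambda+2c\eta\sup_n\|\tilde y_n\|.$$

Let $\chi$ increase to $1$ on $\Omega'$, recall that $v$ has no atoms, and let $\eta\to0$. This proves (2.1). ∎

**Proof of Theorem 1(b).** Let $E(y,v)$ be the infimum of $\liminf\|Ay_n+v_n\|_*^2$ over the sequences in $G$ converging weakly to $(y,v)$. By (2.7), each finite energy level involves only a bounded set, on which the weak topology is metrizable. A diagonal argument shows that $E$ is sequentially weakly lower semicontinuous, and that the infimum is attained when it is finite. It suffices to prove

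$$E(y,v)\le\|Ay+v\|_*^2+4\int\Gamma(y,dv).\tag{2.18}$$

We use a grid of cubes $Q_j$ of side $h$ and centres $x_j$, and put $R=h^{1+1/d}$. By the Poincaré and trace inequalities, the mean of $\phi\in H^1(Q_j)$ on $B(x_j,R)$, or on its boundary, differs from its mean on $Q_j$ by at most $chR^{-d/2}\|\nabla\phi\|_{L^2(Q_j)}$. Summing over the cubes gives the following fact.

(∗) If masses of size $O(h^d)$, uniform on cubes $Q_j\subset\Omega$, are redistributed uniformly on these balls or spheres, the change in $V'$ is $O(h(h/R)^{d/2})=O(h^{1/2})$.

Call $(y,v)$ *simple* if $y\in K$ and $v=\sum_iF_i1_{U_i}$ is a finite sum, where the sets $U_i\subset\subset\Omega$ are open, possibly overlapping, and $y$ equals a constant $a_i$ on $U_i$. We claim that, if $\mathcal T_i$ carries $F_i$ from $a_i$, then

$$E(y,v)\le\|Ay+v\|_*^2+4\sum_i|U_i|\operatorname{cost}\mathcal T_i.\tag{2.19}$$

We argue by induction on the total number of edges. If there are none, then $(y,v)\in G$ and the claim holds. Otherwise, after splitting one term into several, we may assume that a term $F1_U$ has a tree with exactly one edge at its root. Let this edge go from $a$ to $a+t$, followed by a tree $\mathcal T'$. If $F=0$ we discard the term, and if $t=0$ we contract the edge.

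In the remaining case put $s=|F|/|t|$. We use the correctors of Cioranescu and Murat [11]. Since $d\ge2$, there is $r<R$ such that $B(0,r)$ has capacity $sh^d$ in $B(0,R)$. Let $\zeta_h$ be the sum of the corresponding capacitary potentials, centred at those $x_j$ for which $\overline Q_j\subset U$. Then

$$\zeta_h\rightharpoonup0,\qquad\|\zeta_h\|^2\to s|U|,\qquad A\zeta_h=sh^d\sum_j(\omega_{j,r}-\omega_{j,R}),$$

where $\omega_{j,r}$ is the uniform probability measure on $\partial B(x_j,r)$.

Set $y_h=y+t\zeta_h$, which belongs to $K$. To define $v_h$, replace $F1_U$ by forces $Fh^d$ spread uniformly on congruent open shells just inside the spheres $\partial B(x_j,r)$. Take the shells so thin that this distribution is within $h$ of $Fh^d\sum_j\omega_{j,r}$ in $V'$. In all other terms remove the closed balls $\overline B(x_j,R)$, whose total volume tends to zero. By (∗),

$$v_h-v=s^{-1}F\,A\zeta_h+o(1)\quad\text{in }V'.$$

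Hence $(y_h,v_h)\rightharpoonup(y,v)$ and

$$\|Ay_h+v_h\|_*^2-\|Ay+v\|_*^2\to s\,|t+s^{-1}F|^2|U|=4\ell(t,F)|U|.$$

The pair $(y_h,v_h)$ is simple. On the shells $y_h=a+t$, and we use there the tree $\mathcal T'$ with its forces rescaled. The total number of edges has dropped by one. The weighted cost of the new term tends to $|U|\operatorname{cost}\mathcal T'$, and the other weighted costs do not increase. The induction hypothesis and the lower semicontinuity of $E$ give (2.19). Taking the infimum over trees, we may replace $\operatorname{cost}\mathcal T_i$ in (2.19) by $\Gamma(a_i,F_i)$.

Now let $y\in K$ and $v$ be smooth with compact support. By convex interpolation inside $B(x_j,2R)$, make $y$ equal to $y(x_j)$ on $B(x_j,R)$ for each $j$ with $v(x_j)\ne0$. Spread the force $h^dv(x_j)$ uniformly on that ball. The gradients remain bounded and change only on a set of vanishing measure. Together with (∗), this shows that the resulting simple pairs converge strongly to $(y,v)$. Their costs $\sum_jh^d\Gamma(y(x_j),v(x_j))$ are Riemann sums. So (2.18) holds for smooth pairs, and by Lemma 1 for all pairs. ∎

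**Proof of Theorem 1(c).** Minimizing sequences are bounded by (iii) and (2.7). Along a weakly convergent sequence, $g(y_n)\to g(y)$ and $\|u_n\|_*^2=\|u\|_*^2+\|u_n-u\|_*^2+o(1)$. By (a), a weak limit of a minimizing sequence has value at most $\inf(1.1)$ in (1.4). By (b), every admissible triple has value at least $\inf(1.1)$, and each solution of (1.4) is the limit of a minimizing sequence. ∎

## 3. Exactness of the approximating problem (1.2)

If $C$ is a polytope, let

$$\sigma(C)=\max\Big\{\frac{\operatorname{dist}(a,Z)}{\operatorname{dist}(a,\operatorname{aff}Z)}\ ;\ Z\text{ a facet},\ a\notin Z\text{ a vertex}\Big\}\ge1.$$

Otherwise let $\sigma(C)=+\infty$.

**Theorem 2.** *Assume* (i) *and* (ii), *with any $d\ge2$, and let $\alpha,\varepsilon>0$. Then* $\inf(1.2)=\inf(1.1)$ *for all $f$ and $g$ satisfying* (iii) *if and only if*

$$\alpha\varepsilon\,(1+\sigma(C))\le1.\tag{3.1}$$

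*If* (3.1) *fails, the two values differ for some $f,y_0\in C_c^\infty$ and $g(y)=\beta\|y-y_0\|_{L^2}^2$ with $\beta>0$.*

**Proof.** We always have $\inf(1.2)\le\inf(1.1)$. Write $\sigma=\sigma(C)$.

Assume (3.1). Let $Z_i$ be the facets and $n_i$ their outer unit normals. The convex function $\operatorname{dist}(\cdot,Z_i)-\sigma\gamma(\cdot,n_i)$ is nonpositive at the vertices, hence on $C$. Any $F$ can be written as $\sum\lambda_in_i$, with $\lambda_i\ge0$, using facets through one vertex. Then $\gamma(a,F)=\sum\lambda_i\gamma(a,n_i)$. Carrying $\lambda_in_i$ to the nearest point of $Z_i$ gives

$$2\Gamma(a,F)\le\sum\lambda_i\big(\operatorname{dist}(a,Z_i)+\gamma(a,n_i)\big)\le(1+\sigma)\gamma(a,F).\tag{3.2}$$

By (2.6), the functional in (1.2) dominates the one in (1.4). Theorem 1(b) then gives $\inf(1.2)\ge\inf(1.1)$.

Assume now that (3.1) fails. We first construct a $1$-Lipschitz map $T:C\to\mathbf R^m$, a point $a\in C$ and a vector $F$ such that, with $q=T(a)-a$,

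$$(T(z)-z)\cdot n\le0\quad\forall z\in C,\ n\in N_C(z),\qquad\alpha\varepsilon\,F\cdot q>\gamma(a,F).\tag{3.3}$$

*Case 1: $C$ is a polytope.* Choose a facet $Z$ and a vertex attaining $\sigma$, and let $F$ be the outer unit normal of $Z$. Moving from this vertex towards its nearest point in $Z$, we find points $a$ with $s=\operatorname{dist}(a,Z)=\sigma\gamma(a,F)$ positive and arbitrarily small. Fix $z_0$ in the relative interior of $Z$ and set

$$T(x)=z_0+\min(\operatorname{dist}(x,Z),s)\,F.$$

On $Z$ we have $T=z_0$. For small $s$, all values of $T$ satisfy the inequalities defining the other facets. Finally $F\cdot q=(1+\sigma)\gamma(a,F)$. This proves (3.3).

*Case 2: $C$ is not a polytope.* There are extreme points $z_k\to a$ with $z_k\ne a$. Uniformly over unit vectors $n\in N_C(z)$,

$$0\le(z-a)\cdot n=o(|z-a|)\quad\text{as }z\to a,\ z\in C,\tag{3.4}$$

because limits of such normals belong to $N_C(a)$.

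Put $D=2\operatorname{diam}(C)/r_*$, $L=2D/(\alpha\varepsilon)$ and $X=L(z_k-a)$. For large $k$ we have $X\cdot n\le|z-a|$ for all $z\in C$ and all unit $n\in N_C(z)$. This is clear if $|z-a|\ge|X|$. Otherwise it follows from $X\cdot n\le L(z-a)\cdot n$ and (3.4). Define

$$T(x)=a+\frac1D\Big(X-\frac{|x-a|}{r_*}\,x\Big).$$

This map is $1$-Lipschitz on $C$. It satisfies the first part of (3.3), since $z\cdot n\ge r_*$ for unit normals. The point $a+\alpha\varepsilon q=2z_k-a$ is outside $C$, because $z_k$ is extreme. A vector $F$ separating it from $C$ gives the second part.

*Choice of the data.* Take $y_0\in K\cap C_c^\infty$ equal to $a$ on a ball $B$. Take $\chi\in C_c^\infty(B;[0,1])$ and a smooth $\eta\ge0$ with $\int\eta=1$ and $\chi=1$ on $\operatorname{supp}\eta$. Set

$$v_0=F\eta,\qquad u_0=-A(\chi q),\qquad f=Ay_0+v_0-u_0.$$

For every $\beta$,

$$\inf(1.2)\le\frac\alpha2\|u_0\|_*^2+\frac1\varepsilon\gamma(a,F).\tag{3.5}$$

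Suppose that $\inf(1.1)$ obeys the same bound for $\beta=1,2,\dots$. Then almost optimal controls have a subsequence with $(y_n,v_n,u_n)\rightharpoonup(y_0,v,u)$, along which $\limsup\frac\alpha2\|u_n\|_*^2$ is at most the right side of (3.5).

Put $\tilde y_n=y_n-y_0$, $\tilde z_n=A^{-1}(v_n-v)$ and $t_n=T(y_n)-T(a)$. On $B$ we have $|\nabla t_n|\le|\nabla\tilde y_n|$ and $t_n\rightharpoonup0$ in $H^1$. By (3.3), $(v_n,\chi(y_n-T(y_n)))\ge0$. Therefore

$$\begin{aligned}(v_n,\chi q)&\le(v_n,\chi(\tilde y_n-t_n))=\int\chi\,\nabla\tilde z_n:\nabla(\tilde y_n-t_n)+o(1)\\&\le\tfrac12\|\tilde y_n+\tilde z_n\|^2+o(1)=\tfrac12\|u_n-u\|_*^2+o(1).\end{aligned}$$

Since $v-v_0=u-u_0$, we obtain

$$\liminf\|u_n\|_*^2\ge\|u\|_*^2+2(v,\chi q)=\|u-u_0\|_*^2+\|u_0\|_*^2+2F\cdot q.$$

Thus $\alpha F\cdot q\le\gamma(a,F)/\varepsilon$, which contradicts (3.3). ∎

Call a polytope *non-obtuse* if $n_i\cdot n_j\le0$ for all distinct facets. This is equivalent to $\sigma(C)=1$. Indeed, $\sigma(C)=1$ means that $a+\gamma(a,n_i)n_i\in C$ for all $a\in C$ and all $i$. The sign condition implies this inclusion, and the converse follows by taking $a$ in the relative interior of $Z_j$.

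For non-obtuse polytopes, (2.4) and (3.2) give $\Gamma=\gamma$. Conversely, if $\Gamma=\gamma$, then Theorem 1(b) makes (1.2) exact at $\varepsilon=1/(2\alpha)$, so $\sigma(C)=1$ by Theorem 2. Hence *$\Gamma$ is the Fenchel gap if and only if $C$ is a non-obtuse polytope.*

## 4. Conditions of optimality for problem (1.1)

Local solutions of (1.1) are understood with respect to the norm of $V'$.

**Theorem 3.** *Assume* (i)–(iii). *Let $u^*$ be a control with state $y^*$ and reaction $v^*$, and put $p=\alpha A^{-1}u^*$.*

(a) *If $u^*$ is a local solution, then for almost every $x$,*

$$p(x)\cdot F+2\alpha\,\Gamma(y^*(x),F)\ge0\qquad\forall F\in\mathbf R^m.\tag{4.1}$$

*In particular $|A^{-1}u^*|\le2\operatorname{diam}C$ a.e., whatever $f$, $g$ and $\alpha$ are.*

(b) *Let $C$ be a non-obtuse polytope, let $g$ be convex and Gâteaux differentiable, and let $\varepsilon=1/(2\alpha)$. Then* (1.2) *is a convex problem, and the following are equivalent:*

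1. *$u^*$ is a local solution of* (1.1);
2. *$u^*$ is a global solution of* (1.1);
3. *$(y^*,v^*,u^*)$ solves* (1.2);
4. *the following system holds:*

$$-Ap-\nabla g(y^*)+\varepsilon^{-1}v^*\in\partial I_K(y^*),\qquad v^*\in\partial I_K(y^*-\varepsilon p).\tag{4.2}$$

*If $g$ is strictly convex,* (1.2) *has at most one solution.*

System (4.2) has the form derived in [5] as a necessary condition for the penalized problem. In case (b) it characterizes the solutions of the original problem at one fixed value of $\varepsilon$.

**Proof.** Suppose that $u^*$ is optimal in a ball of radius $\delta$. Let $(y,v,u)$ be admissible in (1.4) with

$$\|u-u^*\|_*^2+4\int\Gamma(y,dv)<\delta^2.\tag{4.3}$$

The controls given by Theorem 1(b) eventually lie in that ball. Hence the value of $(y,v,u)$ in (1.4) is at least the cost of $u^*$.

For (a), take $y=y^*$ and $v=v^*+tF\eta$, with $t>0$ and $0\le\eta\in C_c^\infty(\Omega)$. Sublinearity gives $\int\Gamma(y^*,dv)\le t\int\Gamma(y^*,F)\eta$, so (4.3) holds for small $t$. Dividing the difference of costs by $t$ and letting $t\to0$, we get

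$$\int\big(p\cdot F+2\alpha\Gamma(y^*,F)\big)\eta\ge0.$$

This proves (4.1), first for a countable dense set of $F$ and then for all $F$. The bound follows from (2.4).

For (b), eliminate $u$ from (1.2). Up to an affine term, the functional becomes

$$g(y)+\frac\alpha2\|Ay-v\|_*^2+I_K(y)+2\alpha H_K(v).$$

It is convex, and strictly convex if $g$ is. Its nondifferentiable part is separable in $y$ and $v$, and $\partial H_K=(\partial I_K)^{-1}$. Thus (4.2) characterizes its minimizers among all admissible triples, which proves 3 ⇔ 4. The implications 3 ⇒ 2 ⇒ 1 are immediate.

Assume 1. Since $\Gamma=\gamma$, problems (1.2) and (1.4) coincide. Join $(y^*,v^*)$ to any $(y,v)\in K\times\mathcal M$ by a segment. By convexity of $H_K$, the gap tends to zero as the starting point is approached, so (4.3) holds near that point. The convex functional therefore has a local minimum there on every such segment. This gives 3. ∎

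## 5. Examples

**EXAMPLE 1.** Boxes and regular simplices are non-obtuse, so Theorem 3(b) covers two-sided bounds and the simplex constraint of multiphase models. Even in this case relaxation is needed for smooth data.

Let $C=[-1,1]$. Choose $\chi\in C_c^\infty(\Omega;[0,1])$ and a nonzero smooth $\eta\ge0$ with $\chi=1$ on $\operatorname{supp}\eta$. Put

$$f=\eta-2\Delta\chi,\qquad g(y)=\tfrac12\|y-2\alpha(\Delta\chi-\eta)\|_{L^2}^2.$$

The triple $(y,v,u)=(0,\eta,2\Delta\chi)$ satisfies (4.2) with $p=-2\alpha\chi$ and $\varepsilon=1/(2\alpha)$. It is therefore the unique solution of (1.2). Its gap is $\int\eta>0$. By Theorem 3, problem (1.1) has no local solution.

**EXAMPLE 2.** For the Euclidean unit ball,

$$\Gamma(a,F)=\tfrac12\Big(\big|F-|F|a\big|+|F|-a\cdot F\Big).\tag{5.1}$$

The right side is the cost of the edge from $a$ to $F/|F|$. It has the last two properties in (2.3), so by maximality of $\Gamma$ it suffices to show that $F\mapsto|F-|F|a|$ is convex.

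In the plane, with $\rho=|a|<1$, this function is $|F|D(\vartheta)$, where $\vartheta$ is the angle between $F$ and $a$, and $D^2=1-2\rho\cos\vartheta+\rho^2$. Since $|D'|\le\rho$,

$$D(D+D'')=1-\rho\cos\vartheta+\rho^2-D'^2>0,$$

which gives convexity. On a two-dimensional subspace of $\mathbf R^m$, decompose $a=a_\parallel+a_\perp$. The function is then the Euclidean norm of the pair of nonnegative convex functions $|F-|F|a_\parallel|$ and $|a_\perp||F|$. The case $|a|=1$ follows by continuity.

For unit vectors $a$ and $F$ at distance $\delta$, we have $\gamma=\delta^2/2$ and $\Gamma=\delta/2+\delta^2/4$. No multiple of the gap dominates $\Gamma$, in agreement with Theorem 2.

**EXAMPLE 3.** Optimal trees can branch away from their root. Let

$$C=\{x\in\mathbf R^2\ ;\ |x_1|\le1,\ -4\le x_2\le1-|x_1|\},\qquad a=(\tfrac12,-3),\qquad F=(0,1).$$

Carry $F$ to $(\frac12,0)$. From there carry $(\frac12,\frac12)$ to $(\frac34,\frac14)$ and $(-\frac12,\frac12)$ to $(-\frac14,\frac34)$. The cost is $3+\frac14+\frac34=\gamma(a,F)$, so this tree is optimal by (2.4). For this pentagon $\sigma(C)=\sqrt2$, and (3.1) reads $\varepsilon\le(\sqrt2-1)/\alpha$.

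**REMARK 1.** *Theorem 1 also applies when the control is the position $\psi\in V$ of the constraint $y(x)\in\psi(x)+C$, with cost $\frac\alpha2\|\psi\|^2$. Take $y-\psi$ as the state and $u=-A\psi$; the state cost remains weakly continuous. The proof of Theorem 1(a) relies on the logarithmic Green kernel. Whether it holds for general $C$ when $d\ge3$ is left open.*

**REMARK 2.** *For scalar obstacle problems, stationarity conditions with controls in $H^{-1}$ are studied in [17], and control by $H^1$ obstacles in [1], [16]. Sufficient conditions for global optimality with an $L^2$ cost are given in [2], [10]. The appearance of capacitary terms in limits of obstacle and Dirichlet problems is classical [4], [11], [12]. It was used for relaxation in shape optimization in [9], and for limiting normal cones of complementarity sets in [15]. Each single edge in the proof of Theorem 1(b) is this classical construction.*

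*Networks with flow-dependent costs go back to Gilbert [14]. The comparison of logarithmic and dyadic energies used in Lemma 2 is known from potential theory on trees [7], and averaging over shifted grids is a standard device. To our knowledge, the identification of (1.4) as the relaxed problem, the inequality of Lemma 2 and the criterion (3.1) are new.*
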